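# On the Complexity of Exclusion Algorithms at Singular Minimal Points

Claude

*Autonomous unpublished manuscript*

An exclusion algorithm for minimization over a box in $\mathbb R^n$ is known to keep a bounded number of intervals per bisection level if every minimal point has a uniform order below the order of the lower bound used. We remove this hypothesis for real analytic functions by adding a convex feasibility test of fixed size. For each such function, a semidefinite test of sufficiently high order eventually keeps at most $3^n$ times as many intervals as meet the set of minimal points, and at most $2^n$ per minimal point if this set is finite. For smooth functions whose minimal points have finite multiplicity, a linear program of explicit order achieves the second bound. We also find the exact order of growth of the lists in the original algorithm, for analytic functions with interior minimal points and lower bounds of sufficient order. In that setting uniform order is necessary for boundedness.

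## 1. INTRODUCTION

An exclusion algorithm locates the global minimal points of a function by bisecting boxes and discarding those which provably contain none. Its cost is governed by the number of boxes that remain on each level. This number is well understood near a nondegenerate minimal point, but near a singular one it may grow exponentially.

We use the notation of Allgower, Erdmann, and Georg [1]. Inequalities, absolute values and products of vectors are taken componentwise, and $\|\cdot\|$ is the max norm. An interval is a box $\sigma=[m_\sigma-r_\sigma,m_\sigma+r_\sigma]\subset\mathbb R^n$ with $r_\sigma>0$. The symbol $\partial^\alpha$ includes the factor $1/\alpha!$. Throughout, $f$ is of class $C^\infty$ on a neighborhood of an initial interval $\Lambda$, and *analytic* means real analytic on such a neighborhood. We put
$$f_*=\min_\Lambda f,\qquad \mathscr M=\{\xi\in\Lambda: f(\xi)=f_*\}.$$

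A point $\xi\in\mathscr M$ has *uniform order* $p$ if $\partial^\alpha f(\xi)=0$ for $0<|\alpha|\le p$ and, for some $\varepsilon>0$, we have $f(x)-f_*\ge\varepsilon\|x-\xi\|^{p+1}$ for $x\in\Lambda$ near $\xi$. The algorithm of [1] uses a Taylor lower bound of order $q$ and produces a list $\Gamma_\ell$ of intervals on level $\ell$. The main result of that paper is the following.

**THEOREM 1** [1, Theorem 25]. *If every point of $\mathscr M$ has a uniform order smaller than $q$, then the sequence $\#\Gamma_\ell$ is bounded.*

The hypothesis fails at an interior minimal point whenever the Hessian is singular but not zero, for example for $x^2+y^4$. More general minimal points of analytic functions are left open in [1, Remark 26].

The accumulation of intervals is also known as the cluster problem. Du and Kearfott [8], Wechsung, Schaber, and Barton [20], and Kannan and Barton [12] estimate it by comparing the convergence order of the lower bound with the growth of $f$. The exclusion regions of [17] and the third order method of [9] remove the cluster at nondegenerate points. For flatter minima one could obtain a higher convergence order by minimizing Taylor polynomials exactly, but this is a nonconvex problem on each interval. For systems of equations, Georg [10] proved an analogue of Theorem 1, and in [11] he introduced linear programming tests built from Taylor expansions.

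Our purpose is to dispense with uniform order. Let $\Gamma_\ell^*$ be the set of intervals of level $\ell$ that meet $\mathscr M$. These intervals must be kept in any case. We prove three results.

1. For every analytic $f$, an additional semidefinite test of sufficiently high fixed order gives $\#\Gamma_\ell\le3^n\#\Gamma_\ell^*$ for large $\ell$. If $\mathscr M$ is finite, it gives $\#\Gamma_\ell\le 2^n\#\mathscr M$ for large $\ell$, and the constant $2^n$ is optimal (Theorem 18). Minimal points may be arbitrarily singular and may lie on the boundary.
2. Suppose that $f$ is smooth and that each minimal point has multiplicity at most $\mu$ as a solution of the first order conditions. Then a linear test of order $\mu$ gives bounded lists, and order $6\mu$ gives $\#\Gamma_\ell\le2^n\#\mathscr M$ for large $\ell$ (Theorem 15).
3. Some change of the algorithm is unavoidable. Suppose that all minimal points are interior and that $f-f_*$ vanishes there to order at most $q$. Then the original algorithm has bounded lists only under the hypothesis of Theorem 1, and otherwise they grow exponentially. For analytic $f$ their size has exact order $2^{d\ell}\ell^b$, where $d$ and $b$ do not depend on $q$ (Theorem 24).

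The tests combine several known ideas. Besides [11], these are the multiplication of equations by monomials followed by linearization, as in Macaulay matrices [6] and in [18], the moment conditions of Lasserre [13], and the use of gradient equations in such relaxations [16]. The contribution here is the complexity analysis. As in [1], we count intervals and assume that each test is evaluated exactly.

## 2. EXCLUSION ALGORITHMS FOR MINIMIZATION

We first recall the dominant functions of [1, 10]. Let $G$ be of class $C^k$ on $[0,|m_\Lambda|+r_\Lambda]$, with all derivatives of order at most $k$ nonnegative and nondecreasing. We write $\psi\prec_kG$ if $|\partial^\alpha\psi(x)|\le\partial^\alpha G(|x|)$ for $x\in\Lambda$ and $|\alpha|\le k$. Every smooth $\psi$ has such a dominant, for instance a large multiple of $\exp(x_1+\dots+x_n)$. Better ones are constructed in [1, Section 3].

For an interval $\sigma\subset\Lambda$ with midpoint $m$ and radius $r$, put
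$$R_j(G,\sigma)=G(|m|+r)-\sum_{|\alpha|<j}\partial^\alpha G(|m|)\,r^\alpha,\qquad 1\le j\le k.$$
If $\psi\prec_kG$ and $|h|\le r$, a comparison of the integral remainders in Taylor's formula gives
$$\Big|\psi(m+h)-\sum_{|\alpha|<j}\partial^\alpha\psi(m)h^\alpha\Big|\le R_j(G,\sigma),\qquad
\sum_{|\alpha|=j}|\partial^\alpha\psi(m)|r^\alpha\le R_j(G,\sigma)\le C\|r\|^j.\tag{2}$$
Here and below, $c$ and $C$ denote positive constants. They may depend on $\Lambda$, the functions and the orders involved, but not on $\sigma$ or on the level.

Fix $q\ge1$ and $g$ with $f\prec_qg$. The lower bound of [1, (20)] for $f$ on $\sigma$ is
$$E_f(\sigma)=f(m)-\sum_{0<|\alpha|<q}|\partial^\alpha f(m)|\,r^\alpha-R_q(g,\sigma).\tag{3}$$
We call a test $T(\sigma)\in\{0,1\}$ *admissible* if $T(\sigma)=1$ whenever $\sigma$ meets $\mathscr M$.

**ALGORITHM 4.**

```
Γ ← {Λ},  M ← f(m_Λ)
for ℓ = 1, 2, ...
    for a = 1 : n
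        replace each σ ∈ Γ by its two halves along axis a
        for σ ∈ Γ
            if E_f(σ) > M or T(σ) = 0
                remove σ from Γ
            else
                M ← min(M, f(m_σ))
    Γ_ℓ ← Γ
```

The choice $T\equiv1$ gives the algorithm of [1]. We always write $t=2^{-\ell}$. The *intervals of level $\ell$* are the $2^{n\ell}$ intervals of radius $tr_\Lambda$ into which bisection divides $\Lambda$.

**LEMMA 5.** *For an admissible test the following hold.*

1. $\Gamma_\ell^*\subset\Gamma_\ell$.
2. *If $\sigma\in\Gamma_\ell$ and $\tau\in\Gamma_{\ell-1}^*$, then $E_f(\sigma)\le f(m_\tau)$.*
3. *Every neighborhood of $\mathscr M$ contains all intervals of $\Gamma_\ell$ for large $\ell$.*

*Proof.* We always have $M\ge f_*$. Hence an interval meeting $\mathscr M$ is never removed, and its midpoint is used to update $M$. This proves the first two assertions. Together with (2) and (3), the second gives $f\le f_*+Ct$ on each $\sigma\in\Gamma_\ell$. The third follows by compactness. ∎

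## 3. LOCAL EXPANSIONS TO OBTAIN EXCLUSION TESTS

Every minimal point, including one on the boundary, is a zero of the map $F$ with components
$$F_i=w_i\,\partial_if,\qquad w_i(x)=r_\Lambda(i)^2-(x_i-m_\Lambda(i))^2,\qquad i=1:n.\tag{6}$$
Fix $k\ge1$ and dominants $F_i\prec_kG_i$. On an interval with midpoint $m$ and radius $r$ we write $x=m+ru$, where $u\in[-1,1]^n$. We expand the equations $u^\beta F_i=0$ and replace each monomial $u^\alpha$ by an unknown $v_\alpha$.

**DEFINITION 7.** The *linear test* $T_k(\sigma)$ equals 1 iff there are numbers $v_\alpha\in[-1,1]$, $|\alpha|<k$, with $v_0=1$ and
$$\Big|\sum_{|\alpha|<k-|\beta|}\partial^\alpha F_i(m)\,r^\alpha v_{\alpha+\beta}\Big|\le R_{k-|\beta|}(G_i,\sigma)\qquad\text{for } i=1:n,\ |\beta|<k.\tag{8}$$

This is a linear feasibility problem in $\binom{n+k-1}{n}$ unknowns. For fixed $k$ its size is polynomial in $n$.

For $J\subset\{1,\dots,n\}$ let $b_J=\prod_{i\in J}(1-u_i^2)$. Let $\mathscr C_d$ be the cone of finite sums of terms $b_Jp^2$, where $p\in\mathbb R[u]$ and each term has degree at most $d$. Note that $\mathscr C_d\mathscr C_e\subset\mathscr C_{d+e}$.

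**DEFINITION 9.** The *semidefinite test* $T_k^+(\sigma)$ equals 1 iff there are numbers $v_\alpha\in[-1,1]$, $|\alpha|\le3k$, with $v_0=1$, such that (8) holds and the linear functional defined by $\tilde L(u^\alpha)=v_\alpha$ is nonnegative on $\mathscr C_{3k}$.

The last condition says that at most $2^n$ matrices, with entries $\tilde L(b_Ju^{\alpha+\beta})$, are positive semidefinite. The size of neither test depends on $\sigma$.

Given a solution $v$ of either test and a function $\psi$ which is smooth near $m$, we put
$$L(\psi)=\sum_{|\alpha|<k}\partial^\alpha\psi(m)\,r^\alpha v_\alpha .$$

**LEMMA 10.** *Both tests are admissible. If an interval of level $\ell$ passes either test, then every function $a$ which is smooth near $m$ satisfies*
$$|L(aF_i)|\le Ct^k\sum_{|\beta|<k}|\partial^\beta a(m)|,\tag{11}$$
*where $C$ does not depend on $a$.*

*Proof.* If $F(m+ru)=0$ with $u\in[-1,1]^n$, take $v_\alpha=u^\alpha$. Then (8) follows from (2), and $\tilde L$ is evaluation at $u$, which is nonnegative on $\mathscr C_{3k}$. For the second assertion, the Leibniz rule gives
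$$L(aF_i)=\sum_{|\beta|<k}\partial^\beta a(m)\,r^\beta\sum_{|\alpha|<k-|\beta|}\partial^\alpha F_i(m)\,r^\alpha v_{\alpha+\beta}.$$
By (8) and (2), the inner sum is $O(t^{k-|\beta|})$. ∎

## 4. COMPLEXITY RESULTS

We begin with the linear test. The order it needs is measured as follows.

**DEFINITION 12.** Let $\nu\ge1$ be an integer. A zero $\xi\in\Lambda$ of $F$ has *index at most $\nu$* if there are functions $a_{ji}$, smooth near $\xi$, such that
$$(x_j-\xi_j)^\nu=\sum_ia_{ji}(x)F_i(x)+e_j(x),\qquad e_j(x)=O(\|x-\xi\|^{\nu+1}),\qquad j=1:n.$$

This property persists when $\nu$ is increased, and the least such $\nu$ is the *index*. A zero of finite index is isolated, since any zero $x$ near it satisfies $\|x-\xi\|^\nu\le C\|x-\xi\|^{\nu+1}$. A regular zero has index 1.

The *multiplicity* of $\xi$ is $\mu=\dim\mathbb R[[x-\xi]]/(F_1,\dots,F_n)$. If it is finite, the $\mu$th power of the maximal ideal vanishes in this algebra. Truncating the resulting power series identities shows that the index is at most $\mu$. For analytic $f$ and interior $\xi$, finite multiplicity means that $\xi$ is isolated among the complex critical points of $f$.

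**LEMMA 13.** *Let $\xi$ have index at most $\nu$, and let $k\ge\nu$. There are $A,\delta_0>0$ with the following property. If $\sigma$ has level $\ell$ and $T_k(\sigma)=1$, and if $t\le\delta_0$ and $\|m_\sigma-\xi\|\le\delta_0$, then $|m_\sigma-\xi|<Ar_\sigma$. If $k\ge6\nu$, one can take $A=2$.*

*Proof.* Write $m,r$ for $m_\sigma,r_\sigma$. Choose $j$ for which $\lambda=|m_j-\xi_j|/r_j$ is largest, and put $\delta=|m_j-\xi_j|$. We may assume $\lambda\ge2$ and $\delta_0\le1$. Then $\delta=\lambda t\,r_\Lambda(j)$ and $\|m-\xi\|+\|r\|\le C\delta$.

Put $z=(x_j-m_j)/(\xi_j-m_j)$, and consider a fixed polynomial
$$P(z)=(1-z)^\nu s(z)=1+\sum_{i=1}^Dp_iz^i$$
of degree $D\le k$, where $s$ is a polynomial. Since $|L(z^i)|\le\lambda^{-i}$, we have $L(P(z))\ge1-\sum_i|p_i|\lambda^{-i}$. On the other hand, Definition 12 gives
$$P(z)=(m_j-\xi_j)^{-\nu}s(z)\Big(\sum_ia_{ji}F_i+e_j\Big).$$

The derivative $\partial^\alpha$ of $s(z)$ with respect to $x$ is $O(\delta^{-|\alpha|})$ at $m$, and it vanishes if $|\alpha|>D-\nu$. Thus the multiplier of $F_i$ has derivatives $O(\delta^{-D})$ at $m$. By (11), these terms contribute $O(t^k\delta^{-D})$ to $L(P(z))$.

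Taylor's formula at $\xi$ gives $\partial^\alpha e_j(m)=O(\delta^{\nu+1-|\alpha|})$ for $|\alpha|\le\nu$, and this bound is trivial for $\nu<|\alpha|<k$. Hence $\partial^\alpha(s(z)e_j)(m)\,r^\alpha=O(\delta^{\nu+1})$, and the last term contributes $O(\delta)$. Altogether,
$$1-\sum_{i=1}^D|p_i|\lambda^{-i}\le C\big(t^{k-D}\lambda^{-D}+\delta\big).\tag{14}$$

For $s=1$ this implies $2-(1+1/\lambda)^\nu\le C(\lambda^{-\nu}+\delta_0)$. If $C\delta_0\le1/2$, it follows that $\lambda$ is bounded, which is the first assertion.

Now let $k\ge6\nu$. We use the classical identity
$$(1-z)^\nu\sum_{i<5\nu}\binom{\nu-1+i}{i}z^i+z^{5\nu}\sum_{i<\nu}\binom{5\nu-1+i}{i}(1-z)^i=1.$$
(In Bernoulli trials with success probability $z$, its two terms are the probabilities that the $\nu$th failure comes before, or after, the $5\nu$th success.) Let $P$ be the first term, so that $D=6\nu-1<k$. The second term is $1-P$, and therefore
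$$\sum_i|p_i|2^{-i}\le2^{-5\nu}\Big(\frac32\Big)^\nu\binom{6\nu-1}{\nu-1}\le\Big(\frac{9e}{32}\Big)^\nu<\frac45 .$$
Since $\lambda\ge2$, (14) gives $1/5\le C(t+\delta)$. This is impossible for small $\delta_0$. ∎

**THEOREM 15.** *Run Algorithm 4 with the linear test $T_k$.*

1. *If each point of $\mathscr M$ has index at most $k$ or a uniform order $p<q$, then $\#\Gamma_\ell$ is bounded.*
2. *If each point of $\mathscr M$ has index at most $k/6$, then $\#\Gamma_\ell\le2^n\#\mathscr M$ for all large $\ell$.*

*Proof.* The compact set $\mathscr M$ consists of isolated points, so it is finite. By Lemma 5 it suffices to count, for large $\ell$, the intervals of $\Gamma_\ell$ in a small neighborhood of each $\xi\in\mathscr M$.

If $\xi$ has index at most $k$, Lemma 13 gives $|m_\sigma-\xi|<Ar_\sigma$.

If $\xi$ has uniform order $p<q$, we argue as in [1, Lemma 22]. Suppose that $\delta=\|m_\sigma-\xi\|\ge t$. Every term subtracted in (3) is then $O(t\delta^p)$. An interval $\tau\in\Gamma^*_{\ell-1}$ containing $\xi$ has $f(m_\tau)\le f_*+Ct^{p+1}$. Lemma 5 therefore yields
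$$\varepsilon\delta^{p+1}\le f(m_\sigma)-f_*\le Ct\delta^p.$$
Again $|m_\sigma-\xi|<Ar_\sigma$ for a constant $A$.

The midpoints of level $\ell$ have spacing $2r_\sigma(j)$ along axis $j$, so at most $\lceil A\rceil^n$ of them satisfy this inequality. Under the second hypothesis we can take $A=2$. ∎

The minimal point of $(x^2+y^4)^2$ has neither finite index nor a uniform order. To treat all analytic functions we use the semidefinite test and two more lemmas. For a polynomial $P$, let $\|P\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

**LEMMA 16.** *Let $d\ge1$ be an integer.*

1. *If $\deg P\le d$ and $\|P\|_1\le\varepsilon$, then $\varepsilon+P\in\mathscr C_{2d}$.*
2. *There is an integer $N=N(n,d)\ge1$ such that the following holds for all sufficiently small $\varepsilon>0$. If $\deg P\le d$, $\|P\|_1\le1$, and $P\ge\varepsilon$ on $[-1,1]^n$, then there is an $s\in\mathscr C_N$ with $sP-1\in\mathscr C_N$ and $\|s\|_1\le\varepsilon^{-N}$.*

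*Proof.* The identities
$$2(1\pm u_i)=(1\pm u_i)^2+(1-u_i^2),\qquad 2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$$
show by induction that $1\pm u^\alpha\in\mathscr C_{2|\alpha|}$. This gives the first assertion.

For the second we use the Krivine–Stengle Positivstellensatz with degree bounds [15], applied to the unsolvable system $-P\ge0$, $1-u_i^2\ge0$. It provides an $N_0=N_0(n,d)$ such that every $P$ of degree at most $d$ which is positive on the cube satisfies $s_1P=1+s_0$ for some $s_0,s_1\in\mathscr C_{N_0}$. Put $N_1=2(N_0+d)$ and, for such $P$,
$$\psi(P)=\inf\{\|s\|_1: s\in\mathscr C_{N_1},\ sP-1\in\mathscr C_{N_1}\}.$$
If $\deg P'\le d$ and $2\|s_1\|_1\|P'-P\|_1\le1$, then the first assertion gives
$$2s_1P'-1=2s_0+\big(1+2s_1(P'-P)\big)\in\mathscr C_{N_1}.$$
Hence $\psi$ is locally bounded. For $0<\varepsilon\le1$, its supremum $\Psi(\varepsilon)$ over the compact set of polynomials in the second assertion is therefore finite.

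The cone $\mathscr C_{N_1}$ is a linear image of a product of cones of positive semidefinite matrices. By the Tarski–Seidenberg theorem, $\Psi$ is semialgebraic. A semialgebraic function of one variable grows at most polynomially at infinity [3, Proposition 2.6.1]. Applying this in the variable $1/\varepsilon$, we obtain an $N\ge N_1$ with $\Psi(\varepsilon)<\varepsilon^{-N}$ for small $\varepsilon$. ∎

**LEMMA 17.** *Let $f$ be analytic and $H=\sum_iF_i^2$. There is an integer $\theta\ge1$ such that $H(x)\ge c\operatorname{dist}(x,\mathscr M)^\theta$ for all $x\in\Lambda$ near $\mathscr M$.*

*Proof.* Let $Z$ be the zero set of $H$ in $\Lambda$. The Łojasiewicz inequality [2, Theorem 6.4] gives $H\ge c\operatorname{dist}(\cdot,Z)^\theta$ on $\Lambda$. It remains to show that no $\xi\in\mathscr M$ lies in the closure of the semianalytic set $Z\setminus\mathscr M$.

Otherwise the curve selection lemma [14] provides an analytic curve $\gamma$ with $\gamma(0)=\xi$ and $\gamma(s)\in Z\setminus\mathscr M$ for small $s>0$. For each $i$ the product $w_i(\gamma)\,\partial_if(\gamma)$ vanishes identically, and so does one of its factors. Hence $\gamma_i$ is constant or $\partial_if(\gamma)\equiv0$. It follows that $(f\circ\gamma)'\equiv0$, which contradicts $f(\gamma(s))>f_*$. ∎

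**THEOREM 18.** *Let $f$ be analytic. There is a $k_0$ such that, for every $k\ge k_0$, Algorithm 4 with the test $T_k^+$ has the following properties for all large $\ell$.*

1. *Every $\sigma\in\Gamma_\ell$ satisfies $\operatorname{dist}(\sigma,\mathscr M)\le4^{-\ell}$.*
2. $\#\Gamma_\ell^*\le\#\Gamma_\ell\le3^n\#\Gamma_\ell^*$.
3. *If $\mathscr M$ is finite, then $\#\Gamma_\ell\le2^n\#\mathscr M$.*

*In particular, $\#\Gamma_\ell$ is bounded if and only if $\mathscr M$ is finite. The order $q\ge1$ is arbitrary.*

*Proof.* Take $\theta$ from Lemma 17, put $d=2\theta+1$, and take $N=N(n,d)$ from Lemma 16. We set $k_0=N(d+1)+1$ and fix $k\ge k_0$.

Suppose that $\ell$ is large and that $\sigma\in\Gamma_\ell$, with midpoint $m$ and radius $r$, has $\operatorname{dist}(\sigma,\mathscr M)>t^2$. By Lemmas 5 and 17, $H\ge ct^{d-1}$ on $\sigma$. Let $Q$ and $\tilde Q$ be the Taylor polynomials of $u\mapsto H(m+ru)$ at $0$ of degrees $d$ and $k-1$, respectively. Put $\varepsilon=t^d$.

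On the cube we have $Q(u)=H(m+ru)+O(t^{d+1})$, so $Q-\varepsilon\ge\varepsilon$ there. Since $m$ is close to $\mathscr M$, we also have $\|Q-\varepsilon\|_1\le H(m)+Ct\le1$. Lemma 16 provides an $s\in\mathscr C_N$ with
$$s(Q-\varepsilon)-1\in\mathscr C_N,\qquad\|s\|_1\le t^{-dN}.$$
Moreover $\|\tilde Q-Q\|_1\le Ct^{d+1}\le\varepsilon$, so that $\varepsilon+\tilde Q-Q\in\mathscr C_{2k}$. Consequently
$$s\tilde Q-1=\big(s(Q-\varepsilon)-1\big)+s\,(\varepsilon+\tilde Q-Q)\in\mathscr C_{3k}.$$
Since $\sigma$ passes the test, we conclude that $\tilde L(s\tilde Q)\ge1$.

We now estimate the same number from above. Let $|\beta|\le N$. The terms of degree at least $k$ in $u^\beta\tilde Q$ have coefficients $O(t^{k-|\beta|})$, and all $|v_\alpha|\le1$. On the sum of the remaining terms, $\tilde L$ takes the value
$$L\big(r^{-\beta}(x-m)^\beta H\big)=\sum_iL(a_iF_i),\qquad a_i=r^{-\beta}(x-m)^\beta F_i .$$
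The derivatives of $a_i$ at $m$ are $O(t^{-|\beta|})$, so by (11) this value is also $O(t^{k-|\beta|})$. Summing over the monomials of $s$, we obtain
$$\tilde L(s\tilde Q)\le C\|s\|_1t^{k-N}\le Ct^{k-N(d+1)}\le Ct.$$
This is a contradiction for large $\ell$, and the first assertion follows.

For large $\ell$, each $\sigma\in\Gamma_\ell$ therefore satisfies $|m_\sigma-\xi|<2r_\sigma$ for some $\xi\in\mathscr M$. At most $2^n$ intervals of level $\ell$ do so for a given $\xi$, which proves the third assertion. If $\tau\in\Gamma_\ell^*$ contains $\xi$, then $|m_\sigma-m_\tau|<3r_\sigma$, and at most $3^n$ intervals satisfy this for a given $\tau$. With Lemma 5 this proves the second assertion. Finally, $\#\Gamma^*_\ell\to\infty$ if $\mathscr M$ is infinite. ∎

*Remark 19.* No admissible test can improve the constant $2^n$ in Theorems 15 and 18. If $\mathscr M$ consists of finitely many interior vertices of the bisection grid, then $\#\Gamma^*_\ell=2^n\#\mathscr M$ for large $\ell$.

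*Remark 20.* Our proof gives no practical value for $k_0$, in contrast to the explicit orders in Theorem 15. However, the order need not be known in advance. One may apply all tests of orders $1:k(\ell)$ on level $\ell$, where $k(\ell)\to\infty$ arbitrarily slowly. The conclusions persist, because the proofs only require that the intervals of $\Gamma_\ell$ pass the test of one fixed order for large $\ell$.

*Remark 21.* Lemmas 10 and 13 do not use the form (6) of $F$, so $T_k$ is also an exclusion test for the zeros of any smooth system $F=0$. The conditions (8) with $\beta=0$ force $\|F(m)\|\le Ct$, which replaces Lemma 5. Thus bisection with $T_k$ has bounded lists whenever all zeros in $\Lambda$ have multiplicity at most $k$.

## 5. COMPLEXITY WITHOUT AN ADDITIONAL TEST

In this section $T\equiv1$, so that Algorithm 4 is the algorithm of [1]. For $\xi\in\mathscr M$ let $\kappa(\xi)$ be the order of vanishing of $\varphi=f-f_*$ at $\xi$. We assume that $\mathscr M$ lies in the interior of $\Lambda$ and that $\kappa:=\max_{\mathscr M}\kappa(\xi)\le q$. Then $\kappa\ge2$. For interior minimal points, the condition $\kappa\le q$ is implied by the hypothesis of Theorem 1. Define
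$$\Delta(x,t)=\sum_{0<|\alpha|\le\kappa}|\partial^\alpha f(x)|\,t^{|\alpha|},\qquad W(t)=\{x\in\Lambda:\varphi(x)\le\Delta(x,t)\},$$
and let $V(t)$ be the volume of $W(t)$. Related Taylor sums occur in the exclusion method of [7], and upper estimates by volumes or integrals are used in [4, 20]. We need estimates in both directions.

**LEMMA 22.** *There are $c_0,C_0>0$ such that the following hold for large $\ell$.*

1. *Every $\sigma\in\Gamma_\ell$ is contained in $W(C_0t)$.*
2. *If $\sigma$ arises in any bisection step up to level $\ell$ and meets $W(c_0t)$, then $E_f(\sigma)\le f_*$.*

*In particular, every interval of level $\ell$ which meets $W(c_0t)$ belongs to $\Gamma_\ell$.*

*Proof.* Choose a compact neighborhood $U\subset\Lambda$ of $\mathscr M$ on which $\Delta(\cdot,1)>0$. For $0<s\le1$ and $x,y\in U$ with $|x-y|\le2sr_\Lambda$, we have
$$\Delta(x,s)\ge cs^\kappa,\qquad |f(y)-f(x)|+\Delta(y,s)\le C\Delta(x,s).\tag{23}$$
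The first inequality follows from the choice of $U$. For the second, expand $f$ and its derivatives about $x$ and use the first to absorb the remainder $O(s^{\kappa+1})$. Note also that $\Delta(x,as)\ge a\Delta(x,s)$ for $a\ge1$.

Let $\sigma\in\Gamma_\ell$. Apply Lemma 5 with an interval $\tau$ containing a point $\xi$ with $\kappa(\xi)=\kappa$. Since $q\ge\kappa$, this gives $\varphi(m_\sigma)\le C\Delta(m_\sigma,t)+Ct^\kappa$. By (23), every $y\in\sigma$ satisfies $\varphi(y)\le C\Delta(y,t)\le\Delta(y,C_0t)$. This is the first assertion.

For the second, let $\sigma$ have midpoint $m$ and radius $r$, and let $x\in\sigma\cap W(c_0t)$, where $c_0\le1$. There is an $s=2^{-j}\ge t$ with $sr_\Lambda\le r\le2sr_\Lambda$. The sets $W(t)$ shrink to $\mathscr M$ as $t\to0$.

Suppose first that $s\le s_0$, where $s_0$ is small. For large $\ell$ we then have $[m-2r,m+2r]\subset U$. Put
$$S=\sum_{0<|\alpha|\le\kappa}|\partial^\alpha f(m)|r^\alpha .$$
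By (2) and (3), $E_f(\sigma)\le f(m)-S$. By (23), $S\ge cs^\kappa$ and $S\ge c\Delta(x,t)$.

Let $h=x-m$. Let $B_+$ and $B_-$ be the sums of the positive and of the negative parts of the numbers $\sum_{|\alpha|=i}\partial^\alpha f(m)h^\alpha$, $i=1:\kappa$. Thus $B_\pm\ge0$ and $B_++B_-\le S$. Taylor's formula at $m$ gives
$$\varphi(m)\le B_--B_++\eta,\qquad 0\le\varphi(m+2h)\le\varphi(m)+2^\kappa B_+-2B_-+\eta,$$
where
$$\eta=\varphi(x)+Cs^{\kappa+1}\le C(c_0+s_0)S.$$
Inserting the first inequality into the second yields $B_++B_-\le2^\kappa B_++2\eta$. Therefore
$$\varphi(m)\le(B_++B_-)-2B_++\eta\le(1-2^{1-\kappa})S+2\eta\le S,$$
provided that $c_0$ and $s_0$ are small enough. Hence $E_f(\sigma)\le f_*$.

Only finitely many intervals have $s>s_0$. For large $\ell$, each of them that meets $W(c_0t)$ also meets $\mathscr M$, and so again $E_f(\sigma)\le f_*$. The last assertion follows by applying the second to an interval and all its ancestors. ∎

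We write $\asymp$ for equality up to factors bounded above and below by positive constants.

**THEOREM 24.** *Let $T\equiv1$, let $\mathscr M$ lie in the interior of $\Lambda$, and let $\kappa\le q$.*

1. *For large $\ell$ we have $c\,2^{n\ell}V(c_02^{-\ell})\le\#\Gamma_\ell\le C\,2^{n\ell}V(C_02^{-\ell})$.*
2. *The sequence $\#\Gamma_\ell$ is bounded if and only if every minimal point has a uniform order. Otherwise $\#\Gamma_\ell\ge c\,2^{2\ell/(\kappa+2)}$.*
3. *If $f$ is analytic, then $\#\Gamma_\ell\asymp2^{d\ell}\ell^b$, where the rational number $d\ge0$ and the integer $b\ge0$ do not depend on $q$ or $g$.*

*Proof.* The first assertion follows from Lemma 22 by comparing volumes.

A uniform order at $\xi$ must equal $\kappa(\xi)-1<q$, so the sufficiency in the second assertion is Theorem 1. Suppose that $\xi\in\mathscr M$ has no uniform order, and put $j=\kappa(\xi)$. The Taylor form of degree $j$ of $\varphi$ at $\xi$ is nonzero and nonnegative, but not positive definite. Hence $j$ is even, and the form vanishes at some $y\ne0$. Thus
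$$\varphi(\xi+sy)=as^{j+1}+O(s^{j+2}).$$
Since $\varphi\ge0$ for both signs of $s$, we have $a=0$. Near $\xi$ we also have $\Delta(x,c_0t)\ge ct^j$. Therefore $W(c_0t)$ contains a segment of length $ct^{j/(j+2)}$. This segment meets at least $ct^{-2/(j+2)}$ intervals of level $\ell$, all of which belong to $\Gamma_\ell$. As $j\le\kappa$, the second assertion follows.

If $f$ is analytic, the sets $W(t)$, $0<t<1$, form a globally subanalytic family. By the theorem of Comte, Lion, and Rolin [5], the volume of the fibers of such a family is a polynomial in finitely many positive globally subanalytic functions of $t$ and their logarithms. These functions have convergent Puiseux expansions at $0$. For small $t$, the volume $V(t)$ is thus a polynomial in $\log t$ whose coefficients are convergent Puiseux series. It is positive, since $W(t)$ is a neighborhood of $\mathscr M$. Its leading term gives $V(t)\asymp t^{n-d}|\log t|^b$ with $d$ rational and $b\ge0$ an integer. The function $V$ does not involve $q$ or $g$. The first assertion now gives the third, and $d\ge0$ because $\Gamma_\ell\neq\varnothing$. ∎

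**EXAMPLE 25.** Let $f=\sum_ix_i^{a_i}$ on $[-1,1]^n$, with even exponents $2\le a_1\le\dots\le a_n$, and let $q\ge\kappa=a_1$. Young's inequality gives $t^\kappa\le\Delta(x,t)\le\frac12f(x)+Ct^\kappa$. Hence $W(t)$ lies between $\{f\le t^\kappa\}$ and $\{f\le Ct^\kappa\}$, and
$$\#\Gamma_\ell\asymp2^{d\ell},\qquad d=\sum_i\Big(1-\frac{a_1}{a_i}\Big).$$
The function $x^\kappa+y^{\kappa+2}$ shows that the exponent $2/(\kappa+2)$ in Theorem 24 is sharp. For $x^2+y^4$ the lists grow like $2^{\ell/2}$ for every $q\ge2$. The minimal point has index 3, so adding $T_3$ makes the lists bounded.

**EXAMPLE 26.** It is not enough to test the partial derivatives separately, even with their exact ranges. Let $f=(y-x^2)^2+x^6$ on $[-1,1]^2$, and let $q\ge2$.

Consider a column $a\le x\le a+2t$ of the grid of level $\ell$, where $0\le a\le ct^{1/3}$ and $c$ is small. Put $y_0=a^2+\frac32a^4$. Then $\partial_1f(a,y_0)=0$ and $\partial_2f(\sqrt{y_0},y_0)=0$. Since $a\le\sqrt{y_0}\le a+\frac34a^3$, one interval of the column contains both points. At the second point $f=y_0^3\le c_0^2t^2$, so this point lies in $W(c_0t)$. By Lemma 22, neither the lower bound nor the separate tests remove this interval or its ancestors. Hence at least $c\,2^{2\ell/3}$ intervals remain.

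In contrast, $6x^5=\partial_1f+2x\,\partial_2f$, and $y^5-x^{10}$ is a multiple of $\partial_2f$. The index is therefore at most 5, and $T_5$ gives bounded lists.

## 6. SPECIAL CASE: POLYNOMIALS

If $f$ is a polynomial, so is each $F_i$. Replacing all coefficients by their absolute values gives dominants of every order [1, Section 6]. Both tests can then be set up from $\Lambda$ and the coefficients of $f$ alone, and the degree determines a sufficient order.

**COROLLARY 27.** *Let $f$ be a polynomial of degree at most $D$, where $D\ge2$.*

1. *Suppose that every minimal point is interior and is isolated among the complex critical points of $f$. Then $T_k$ gives bounded lists for $k\ge(D-1)^n$. For $k\ge6(D-1)^n$ it gives $\#\Gamma_\ell\le2^n\#\mathscr M$ for large $\ell$.*
2. *Without any assumption on $\mathscr M$, the order $k_0$ in Theorem 18 can be chosen to depend only on $n$ and $D$.*

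*Proof.* At an interior point the factors $w_i$ are units, so $F$ and $\nabla f$ have the same multiplicity. By Bézout's inequality, an isolated complex zero of $\nabla f$ has multiplicity at most $(D-1)^n$. Theorem 15 gives the first assertion.

The number $k_0$ depends only on $n$ and on the exponent $\theta$ in the inequality $H\ge c\operatorname{dist}(\cdot,Z)^\theta$ on $\Lambda$. For semialgebraic data, this exponent is bounded in terms of the number of variables and the number and degrees of the defining polynomials [19]. Here these are bounded in terms of $n$ and $D$. ∎

## 7. SUMMARY

The results lead to the following choice of tests.

1. If every minimal point has a uniform order below $q$, the lower bound (3) alone gives bounded lists. For interior minimal points with $\kappa\le q$, this is the only case in which it does.
2. If every minimal point has index at most $\nu$, add the linear test. Order $\nu$ gives bounded lists, and order $6\nu$ eventually leaves at most $2^n$ intervals per minimal point.
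3. For an arbitrary analytic function, add the semidefinite test. At a sufficiently high fixed order, the lists are eventually within a factor $3^n$ of the smallest possible size.

In particular, if an analytic function has finitely many minimal points, all of them are enclosed to accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ convex tests of fixed size. Both this size and the implied constant depend on the function.
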